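# Certifying Efficiency from Manipulated Bids in Auctions without Complementarities or Overbidding

Claude

*Autonomous unpublished manuscript*

## Abstract

How far an auction is from incentive compatible can be estimated from samples of the agents' true types. A manipulable auction, however, records only manipulated bids. We show that these bids support a guarantee that true types do not.

We study single-item, multi-unit, position, and matroid auctions that allocate at most $K$ units efficiently, with fixed tie-breaking and an arbitrary payment rule. Agents are risk neutral, have independent private values of at most 1 per unit, and do not overbid. If the incentive compatibility approximation factor *against the equilibrium bids* is $\gamma$, then the equilibrium loses at most $(\frac12+o(1))K\gamma\ln^2(1/\gamma)$ welfare as $\gamma\to0$, for any number of agents. This bound is tight, including its constant. It can be certified from sampled bids alone, with no assumption on pseudo-dimension or dispersion.

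In contrast, the factor against true types cannot in general be recovered from bids. It can also be arbitrarily small while every equilibrium without overbidding loses a constant. Finally, matroids are the only downward-closed single-parameter environments in which a small factor certifies efficiency for every payment rule.

## 1 Introduction

A mechanism is incentive compatible when no agent benefits from misreporting her type. The auctions that sell advertisements and government debt are typically not. A standard way to grade them is the *approximation factor* $\gamma$, the largest expected gain from a misreport [Lubin and Parkes, 2012, Azevedo and Budish, 2019]. Balcan et al. [2019] showed how to estimate $\gamma$ from samples of the agents' types.

Two difficulties stand between this estimate and its use. The first, which Balcan et al. pose as an open question in the talk accompanying their paper, is that the samples may be strategically manipulated. This is the usual case, since the mechanisms one wants to evaluate are the ones that reward lying.

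The second is that $\gamma$ measures incentives, while the designer cares about outcomes. She hopes that when $\gamma$ is small, the mechanism will perform as if agents were truthful. But an agent may tell a large lie for a small gain, and her lie changes everyone else's incentives.

We show that the first difficulty resolves the second. Manipulated bids already reflect the agents' reactions to one another, and the approximation factor against those bids controls the outcome.

### 1.1 Our contributions

Let $\gamma(\mathcal D)$ be the approximation factor when opponents report their types, and $\gamma(\mathcal B)$ the factor when they submit their equilibrium bids. Our positive results concern *competitive* allocation rules. Roughly, raising a bid can only help its owner and can only hurt others. Payments are arbitrary bounded functions of the bids. Agents are risk neutral, have values in $[0,1]$ per unit, and do not overbid. They are independent, except in Section 4.3.

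**A tight price of approximate incentive compatibility.** Suppose a competitive rule chooses winners greedily in a matroid of rank $K$. We prove that when $\gamma=\gamma(\mathcal B)$ is small, the equilibrium awards nearly every unit that a nearly truthful report profile would have won. If the rule also maximizes welfare and $\gamma\le1$, the expected welfare loss is at most
$$K\gamma\left(1+\ln\frac1\gamma+\frac12\ln^2\frac1\gamma\right)$$
(Theorem 3.1). The bound does not depend on the number of agents, and it is asymptotically attained (Theorem 6.1).

**A certificate from bids alone.** We give an estimate $\hat\gamma$, computed from $N$ bid profiles, that can replace $\gamma$ in this bound (Theorem 4.1). With $n$ single-parameter agents and utilities in $[-1,1]$, the sampling error is $O(\sqrt{\log(nN)/N})$ at constant confidence, for every payment rule. The guarantees of Balcan et al. require bounded pseudo-dimension, and their grid estimate also requires dispersion [Balcan et al., 2018]. We need neither, because the sample already contains the misreports that the agents chose. For multi-unit auctions we also give a certificate of order $K\sqrt{\hat\gamma}$, plus sampling error, that uses polynomially many evaluations of the mechanism (Theorem 4.2).

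**Limits.** We show that $\gamma(\mathcal D)$ is not identified from bids, even in the uniform-price auction, and that a small $\gamma(\mathcal D)$ does not imply efficiency (Propositions 6.3 and 6.4). We also show that the certificate fails if agents overbid, and in every downward-closed single-parameter environment that is not a matroid (Theorem 6.2). In particular, our results do not cover combinatorial auctions with complementarities. The certificate is one-sided: a large $\hat\gamma$ does not imply inefficiency.

**Key challenges.** The approximation factor concerns one agent's deviation, whereas efficiency concerns all agents becoming truthful at once. We connect the two by capping every agent's bid shading at $\delta$ and integrating over $\delta$. This gives a bound in terms of the sum of the $n$ agents' factors. That sum need not vanish in a large market. In a first-price auction with uniform values, each factor is $1/n$.

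To remove $n$, we prove that agents whose expected winnings are at most $\theta$ receive at most $K\theta$ units in total, in expectation (Lemma 3.4).

### 1.2 Additional related research

**Welfare guarantees from data.** The closest results are by Colini-Baldeschi et al. [2020] and Hoy et al. [2017]. The former bound welfare loss in position auctions by an ex-post envy statistic, which they relate to regret for a class of pricing schemes. The latter estimate a revenue-covering parameter from bids and obtain multiplicative welfare bounds for single-parameter agents. Our bound uses the ex-interim approximation factor itself, allows every payment rule and multi-unit demand, and is tight.

**Inference from bids.** Structural methods invert equilibrium conditions to recover values or counterfactuals in particular auction formats [Guerre et al., 2000, Chawla et al., 2014, Cherapanamjeri et al., 2022]. Nekipelov et al. [2015] infer sets of values that are consistent with low regret. Our guarantees hold even when values are not identified.

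**Verifying incentives.** Pieroth and Sandholm [2024] extend the approach of Balcan et al. to verify approximate equilibria, using samples of both types and bids. Milionis and Pires [2026] test allocation rules for incentive compatibility using queries. We use bids alone, and draw conclusions about outcomes.

**Price of anarchy and large markets.** Constant-factor welfare guarantees are known for the standard formats [Syrgkanis and Tardos, 2013, de Keijzer et al., 2013, Caragiannis et al., 2015]. Near-efficiency is known in large markets under assumptions on supply or demand uncertainty [Swinkels, 2001, Feldman et al., 2016a, Cole and Tao, 2016]. We replace such assumptions by a measurable quantity.

**Techniques.** Lemma 3.2 is an approximate form of the usual monotonicity calculation [Rochet, 1987]. Integrating over a family of deviations follows Syrgkanis and Tardos [2013]. Makowski and Ostroy [1995] showed that marginal-contribution incentives lead to efficiency when complementarities are absent. Lemma 3.4 is in the spirit of the spanning arguments of Karger et al. [1995] and Feldman et al. [2016b].

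## 2 Preliminaries and notation

There are $n$ agents. Agent $i$ has a type $t_i\in\Theta$ and submits a bid $b_i\in\Theta$. The set $\Theta$ is either $[0,1]^q$ or the set of nonincreasing vectors in $[0,1]^q$. Inequalities, maxima ($\vee$), and minima ($\wedge$) of vectors are coordinatewise.

A mechanism specifies expected allocations $x_{ik}(b)\in[0,1]$ and bounded expected payments $p_i(b)$. All functions are measurable, and $\sum_{i,k}x_{ik}(b)\le K$. An agent with type $s$ and report $r$ has utility
$$u_i(s,r,b_{-i})=s\cdot x_i(r,b_{-i})-p_i(r,b_{-i}).$$

The pairs $(t_i,b_i)$ are random and independent across agents, which allows mixed strategies. We write $\mathcal D$ and $\mathcal B$ for the distributions of the profiles $t$ and $b$. Let
$$U_i(s,r)=\mathbb E_{b_{-i}}[u_i(s,r,b_{-i})],\qquad \Delta_i(s,r)=U_i(s,r)-U_i(s,s).$$

**Definition 2.1.** Play is a *conservative $\epsilon$-equilibrium* if, almost surely, every agent has $b_i\le t_i$ and $U_i(t_i,b_i)\ge U_i(t_i,r)-\epsilon$ for all $r\in\Theta$. We omit $\epsilon$ when it is zero.

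**Definition 2.2.** The approximation factors against the bids are $\gamma_i(\mathcal B)=\sup_{s,r\in\Theta}\Delta_i(s,r)$ and $\gamma(\mathcal B)=\max_i\gamma_i(\mathcal B)$. Replacing $b_{-i}$ by $t_{-i}$ defines $\gamma(\mathcal D)$, the quantity that Balcan et al. [2019] estimate.

**Definition 2.3.** We use three properties of an allocation rule.

1. It is *competitive* if $x_{ik}$ depends on agent $i$'s report only through its $k$th coordinate, is nondecreasing in that coordinate, and is nonincreasing in the other agents' reports.
2. It has *rank $K$* if there are a matroid of rank $K$ on $[n]\times[q]$, nondecreasing score functions $\sigma_e$, and a fixed tie-breaking order, such that $x_e(b)>0$ only if the greedy algorithm picks $e$. The greedy algorithm scans elements by decreasing score $\sigma_e(b_e)$ and picks those that are not spanned by earlier ones.
3. It is *welfare-maximizing* if $W(s,x(s))\ge W(s,x(s'))$ for all profiles $s,s'$. Here $W(s,y)=\sum_ia_i\,s_i\cdot y_i-C(y)$ for some weights $a_i\in(0,1]$ and cost function $C$. Ordinary welfare has $a_i=1$ and $C=0$.

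Section 5 verifies these properties for the standard auctions.

We measure the effect of manipulation in two ways. The first is
$$\mathrm{Loss}=\mathbb E[W(t,x(t))-W(t,x(b))].$$
For the second, let $s^\delta=b\vee(t-\delta)$ be the profile in which all shading is capped at $\delta$. Under conservative play, $t-\delta\le s^\delta\le t$. Define
$$m_i(\delta)=\sum_k\big(x_{ik}(s^\delta)-x_{ik}(b)\big)_+,\qquad M(\delta)=\mathbb E\sum_im_i(\delta).$$
Thus $M(\delta)\le K$ counts the units that are won under nearly truthful reports but lost in equilibrium. If the total quantity sold is nondecreasing in the bids, then $\mathbb E\|x(s^\delta)-x(b)\|_1\le2M(\delta)$.

Our bounds use the nondecreasing functions
$$h(\theta)=\int_0^1\min\{1,\theta/y\}\,dy,\qquad \psi(\theta)=\int_0^1h(\theta/y)\,dy.$$
Both equal 1 for $\theta\ge1$. For $\theta\in(0,1]$,
$$h(\theta)=\theta\Big(1+\ln\frac1\theta\Big),\qquad\psi(\theta)=\theta\Big(1+\ln\frac1\theta+\frac12\ln^2\frac1\theta\Big).$$

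## 3 Equilibrium guarantees from approximate incentive compatibility

In this section we assume that the approximation factor against the bids is known. We turn to samples in Section 4.

**Theorem 3.1.** *Consider a competitive allocation rule, any payment rule, and any conservative $\epsilon$-equilibrium. Let $\lambda=\gamma(\mathcal B)+\epsilon$ and $\Lambda=\sum_i(\gamma_i(\mathcal B)+\epsilon)$.*

1. *For all $\delta>0$, $M(\delta)\le\Lambda/\delta$. If the rule is welfare-maximizing, then $\mathrm{Loss}\le Kh(\Lambda/K)$.*
2. *If the rule has rank $K$, then $M(\delta)\le Kh(\lambda/\delta)$ for all $\delta>0$. If it is also welfare-maximizing, then $\mathrm{Loss}\le K\psi(\lambda)$.*

### 3.1 From one agent's deviation to all agents' deviations

For a competitive rule, let $X_{ik}(z)$ be the expectation of $x_{ik}$ over $b_{-i}$ when agent $i$ reports $z$ in coordinate $k$. This function is nondecreasing. We first show that an agent cannot win much more by raising her bids, as long as they remain well below her values.

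**Lemma 3.2.** *Almost surely, the following holds for all $d>0$ and all $g\in\Theta$ such that $g_k\le t_{ik}-d$ whenever $g_k>0$. With $s=b_i\vee g$,*
$$\sum_k\big(X_{ik}(s_k)-X_{ik}(b_{ik})\big)\le\frac{\Delta_i(s,b_i)+\epsilon}{d}.$$

*Proof.* Payments cancel in the identity
$$\begin{aligned}(t_i-s)\cdot\big(x_i(s,b_{-i})-x_i(b)\big)={}&\big[u_i(t_i,s,b_{-i})-u_i(t_i,b_i,b_{-i})\big]\\&+\big[u_i(s,b_i,b_{-i})-u_i(s,s,b_{-i})\big].\end{aligned}\tag{1}$$
Take expectations over $b_{-i}$. The first bracket contributes at most $\epsilon$, and the second contributes $\Delta_i(s,b_i)$. On the left, a coordinate with $s_k=b_{ik}$ contributes zero. Every other coordinate has $t_{ik}-s_k\ge d$ and $X_{ik}(s_k)\ge X_{ik}(b_{ik})$. ∎

Next, define the following function of $(t_i,b_i)$:
$$D_i(\delta)=\sum_k\big(X_{ik}(s^\delta_{ik})-X_{ik}(b_{ik})\big).$$

**Lemma 3.3.** *For a competitive rule, $\mathbb E[m_i(\delta)\mid t_i,b_i]\le D_i(\delta)$.*

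*Proof.* Since $s^\delta\ge b$, both $x_{ik}(s^\delta)$ and $x_{ik}(b)$ are at most $x_{ik}(s_i^\delta,b_{-i})$. Hence
$$m_i(\delta)\le\sum_k\big(x_{ik}(s_i^\delta,b_{-i})-x_{ik}(b)\big).\tag{2}$$
Take expectations over the other agents. ∎

### 3.2 Removing the dependence on the number of agents

The next lemma makes no reference to incentives.

**Lemma 3.4.** *Partition the elements of a finite matroid of rank $K$ into blocks $E_1,\dots,E_n$. Give the blocks independent random weight vectors $w_1,\dots,w_n$, and run the greedy algorithm with a fixed tie-breaking order. Let $Y_i$ be the expected number of elements picked from $E_i$, given $w_i$. Then for every $\theta\ge0$,*
$$\sum_i\mathbb E\big[Y_i\mathbf 1\{Y_i\le\theta\}\big]\le K\theta\qquad\text{and}\qquad\sum_i\mathbb E\min\{Y_i,\theta\}\le Kh(\theta).$$

*Proof.* Order pairs $(z,e)$ first by the weight $z$ and then by the priority of the element $e$. Let
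$$A(z,e)=\{f:(w_f,f)\succ(z,e)\},\qquad\phi_e(z)=\Pr[e\notin\operatorname{span}A(z,e)].$$
The function $\phi_e$ is nondecreasing. The algorithm picks $e$ exactly when $e\notin\operatorname{span}A(w_e,e)$.

*Step 1: $\phi_e(w_e)\le Y_i$ for every $e\in E_i$.* Fix $w_i$. Let $w'$ be an independent copy of all the weights, and define $A'$ from $w'$. Run the algorithm on $(w_i,w'_{-i})$. If it picks nothing from $E_i$, then $e$ is spanned by previously picked elements, all of which lie in $A'(w_e,e)$. So it picks something from $E_i$ with probability at least $\phi_e(w_e)$.

*Step 2: in expectation, at most $K\theta$ picked elements have $\phi_e(w_e)\le\theta$.* Let $E_0$ be the set of elements $e$ for which the interval $\{z:\phi_e(z)\le\theta\}$ is nonempty. Fix a point $z_e$ in each of these intervals. Call $e\in E_0$ *low* if $w_e\le z_e$. It suffices to bound the expected number of picked low elements by $K\theta$. The claim then follows by monotone convergence, letting the points $z_e$ increase so as to exhaust their intervals.

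Let $T$ be the greedy basis of $E_0$ under the deterministic weights $z_e$, and let
$$V=\{f\in T:f\notin\operatorname{span}A(z_f,f)\}.$$
Then $\mathbb E|V|\le\theta|T|\le K\theta$.

Consider a low element $e$. It is spanned by the elements $f\in T$ with $(z_f,f)\succeq(z_e,e)$. Each such $f$ either belongs to $V$ or is spanned by $A(z_f,f)\subseteq A(w_e,e)$. Therefore
$$e\in\operatorname{span}\big(V\cup A(w_e,e)\big).\tag{3}$$

Now scan the elements in the order given by $w$. Track $\operatorname{rank}(V\cup A)-\operatorname{rank}(A)$, where $A$ is the set scanned so far. This quantity starts at $|V|$, is nonnegative, and never increases, by submodularity. By (3), it drops by one whenever a low element is picked. So at most $|V|$ low elements are picked.

*Step 3.* The sum $\sum_i\mathbb E[Y_i\mathbf 1\{Y_i\le\theta\}]$ is the expected number of elements picked from blocks with $Y_i\le\theta$. Steps 1 and 2 bound it by $K\theta$.

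For the second inequality, define the measure $\mu(S)=\sum_i\mathbb E[Y_i\mathbf 1\{Y_i\in S\}]$ on $(0,\infty)$. Its total mass is $K$, so $\mu((0,y])\le K\min\{y,1\}$ for every $y$. Since $\min\{1,\theta/y\}$ is nonnegative and nonincreasing in $y$,
$$\sum_i\mathbb E\min\{Y_i,\theta\}=\int\min\{1,\theta/y\}\,d\mu(y)\le K\int_0^1\min\{1,\theta/y\}\,dy.\qquad∎$$

**Corollary 3.5.** *For a competitive rule of rank $K$, all $\delta>0$, and all $\theta\ge0$,*
$$M(\delta)\le Kh(\theta)+K\Pr\big[\max_iD_i(\delta)>\theta\big].$$

*Proof.* We have
$$\sum_im_i(\delta)\le\sum_im_i(\delta)\mathbf 1\{D_i(\delta)\le\theta\}+K\,\mathbf 1\{\max_iD_i(\delta)>\theta\}.$$
Apply Lemma 3.4 to the weights $\sigma_e(s^\delta_e)$, with one block per agent. The quantity $m_i(\delta)$ is at most the number of elements picked from block $i$. Together with Lemma 3.3, this bounds the conditional expectation of the $i$th summand on the right, given $(t_i,b_i)$, by $\min\{Y_i,\theta\}$. ∎

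### 3.3 From allocations to welfare

**Lemma 3.6.** *If the rule is welfare-maximizing and $b\le t$ almost surely, then $\mathrm{Loss}\le\int_0^1M(\delta)\,d\delta$.*

*Proof.* Fix $t$ and $b$, and let $F(\delta)=W(s^\delta,x(s^\delta))-W(s^\delta,x(b))$. Since $s^0=t$ and $s^1=b$, the realized loss is $F(0)$, and $F(1)=0$. The first term of $F$ equals $\sup_{s'}W(s^\delta,x(s'))$, so $F$ is Lipschitz.

For $\delta'>\delta$, the inequality $W(s^{\delta'},x(s^{\delta'}))\ge W(s^{\delta'},x(s^\delta))$ gives
$$F(\delta)-F(\delta')\le\sum_{i,k}a_i\big(s_{ik}^\delta-s_{ik}^{\delta'}\big)\big(x_{ik}(s^\delta)-x_{ik}(b)\big)\le(\delta'-\delta)\sum_im_i(\delta).$$
Thus $-F'(\delta)\le\sum_im_i(\delta)$ almost everywhere. Integrate and take expectations. ∎

*Proof of Theorem 3.1.* Lemma 3.2 with $g=(t_i-\delta)_+$ and $d=\delta$ gives $D_i(\delta)\le(\gamma_i(\mathcal B)+\epsilon)/\delta$. Lemma 3.3 then gives $M(\delta)\le\min\{K,\Lambda/\delta\}$. For a rule of rank $K$, Corollary 3.5 with $\theta=\lambda/\delta$ gives $M(\delta)\le Kh(\lambda/\delta)$. Both welfare bounds follow from Lemma 3.6. ∎

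## 4 Certificates from manipulated samples

We now receive $N$ independent bid profiles $b^{(1)},\dots,b^{(N)}\sim\mathcal B$ and can evaluate the mechanism on any input. We observe no types. We assume that utilities lie in $[-H,H]$.

### 4.1 Guarantees via a uniform grid

Our estimate takes each observed bid as the misreport, and searches for the type that would gain most from it. Let $\mathcal G\subset\Theta$ be a finite set containing $0$, and write $r\vee\mathcal G=\{r\vee g:g\in\mathcal G\}$. Define
$$\hat\gamma=\max_{i\in[n],\,j\in[N]}\ \max_{s\in b_i^{(j)}\vee\mathcal G}\ \frac1N\sum_{l=1}^N\Big[u_i\big(s,b_i^{(j)},b_{-i}^{(l)}\big)-u_i\big(s,s,b_{-i}^{(l)}\big)\Big].\tag{4}$$
For a failure probability $\beta\in(0,1)$, let
$$\xi=H\sqrt{\frac{8\ln(4nN|\mathcal G|/\beta)}{N}},\qquad\tau=\frac{\ln(2/\beta)}{N},\qquad\hat\lambda=\hat\gamma+\xi+\epsilon.$$

**Theorem 4.1.** *Consider a competitive rule of rank $K$, any payment rule, and any conservative $\epsilon$-equilibrium. Let $\mathcal G=\Theta\cap\{0,\frac1N,\dots,1\}^q$. With probability at least $1-\beta$, we have $\hat\gamma\le\gamma(\mathcal B)+\xi$ and*
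$$M(\delta)\le Kh\Big(\frac{\hat\lambda}{\delta-1/N}\Big)+K\tau\qquad\text{for all }\delta>\frac1N.$$
*If the rule is welfare-maximizing, then on the same event*
$$\mathrm{Loss}\le K\Big(\psi(\hat\lambda)+\frac1N+\tau\Big).$$

*Proof.* Agent $i$'s sampled bids are independent of the other agents' sampled bids. Given the former, each average in (4) is a mean of $N$ independent variables in $[-2H,2H]$ with expectation $\Delta_i(s,b_i^{(j)})$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ every average is within $\xi$ of its expectation. This gives $\hat\gamma\le\gamma(\mathcal B)+\xi$.

For a bid profile $b$, let
$$R(b)=\max_i\max_{s\in b_i\vee\mathcal G}\Delta_i(s,b_i).$$
On the event above, $\max_jR(b^{(j)})\le\hat\gamma+\xi$.

We may assume $\tau<1$. The variable $R(b)$ lies in the set $\{y:\Pr[R(b)>y]>\tau\}$ with probability at most $1-\tau$. All $N$ sampled values of $R$ therefore lie in this set with probability at most $e^{-\tau N}=\beta/2$. So with probability at least $1-\beta$ over the sample, a fresh profile satisfies
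$$\Pr_b\big[R(b)>\hat\gamma+\xi\big]\le\tau.\tag{5}$$

Fix such a sample and $\delta>1/N$. For a fresh pair $(t,b)$ and an agent $i$, let $g\in\mathcal G$ be $(t_i-\delta)_+$ rounded up to the grid. Then $b_i\vee g\ge s_i^\delta$, and $g$ meets the condition of Lemma 3.2 with $d=\delta-1/N$. Hence $R(b)\le\hat\gamma+\xi$ implies $D_i(\delta)\le\hat\lambda/(\delta-1/N)$ for all $i$. Corollary 3.5 and (5) give the bound on $M(\delta)$. The welfare bound follows from Lemma 3.6, using $M(\delta)\le K$ for $\delta\le1/N$. ∎

The theorem does not assert that $\hat\gamma$ converges to $\gamma(\mathcal B)$. The estimate may miss profitable misreports, but the proof shows that missing them does no harm.

**Remark.** The estimate can be sharpened by discarding types that the data rule out, in the spirit of Nekipelov et al. [2015]. Call $s$ *plausible* for $b_i$ if $U_i(s,r)-U_i(s,b_i)\le\epsilon$ for all $r\in b_i\vee\mathcal G$. This difference is nondecreasing in $s$, so every $s\le t_i$ is plausible, and the proof uses only such types.

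We may therefore omit from (4) each $s$ whose empirical difference exceeds $\epsilon+\xi$ for some $r$. With $|\mathcal G|^2$ in place of $|\mathcal G|$ in $\xi$, the same union bound shows that no plausible type is omitted. The proof then applies with $R$ restricted to plausible types.

### 4.2 Guarantees via a set of polynomial size

The uniform grid can be exponentially large in $q$. For multi-unit demand, a much smaller set gives a weaker bound.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose the rule is welfare-maximizing and $\Theta$ is the set of nonincreasing vectors. Let $\mathcal G$ instead consist of the vectors $(z,\dots,z,0,\dots,0)$ with $z\in\{0,\frac1N,\dots,1\}$. Then $\hat\gamma$ can be computed with $O(nqN^3)$ evaluations of the mechanism, and with probability at least $1-\beta$,*
$$\mathrm{Loss}\le K\Big(12\sqrt{\hat\lambda}+\frac2N+\tau\Big).$$

*Proof.* The count follows from $|\mathcal G|\le q(N+1)$. Inequality (5) holds as before. Suppose that $R(b)\le\hat\gamma+\xi$ and $\delta\ge2/N$. Let $\eta=\lfloor N\delta/2\rfloor/N$, which lies in $[\delta/4,\delta/2]$.

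For each of the at most $4/\delta$ multiples $z\in(0,1]$ of $\eta$, define $g^z\in\mathcal G$ by $g^z_k=z\,\mathbf 1\{t_{ik}\ge z+\delta/2\}$. By Lemma 3.2, reporting $b_i\vee g^z$ increases agent $i$'s expected allocation by at most $2\hat\lambda/\delta$. Every coordinate with $t_{ik}>\delta$ has $g^z_k\ge t_{ik}-\delta$ for some $z$, namely the least multiple of $\eta$ that is at least $t_{ik}-\delta$. Summing over $z$ gives $D_i(\delta)\le8\hat\lambda/\delta^2$.

Now apply Corollary 3.5 and Lemma 3.6. Use $M(\delta)\le K$ for $\delta<2/N$, and $\int_0^\infty h(c^2/\delta^2)\,d\delta=4c$ with $c=\sqrt{8\hat\lambda}$. ∎

### 4.3 Correlated types and learning agents

Without independence, an ex-post version of the estimate gives a guarantee. Let
$$\Gamma=\mathbb E\sum_i\sup_{s\ge b_i}\big[u_i(s,b_i,b_{-i})-u_i(s,s,b_{-i})\big].$$
This is the expectation of a known function of the bid profile.

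**Theorem 4.3.** *Consider a competitive rule, any payment rule, and any joint distribution of $(t,b)$ with $b\le t$. Suppose that for some $\epsilon_0\ge0$ and every $\delta>0$,*
$$\sum_i\mathbb E\big[u_i(t_i,s_i^\delta,b_{-i})-u_i(t_i,b_i,b_{-i})\big]\le\epsilon_0.$$
*Then $M(\delta)\le(\Gamma+\epsilon_0)/\delta$. If the rule is welfare-maximizing, then $\mathrm{Loss}\le Kh((\Gamma+\epsilon_0)/K)$.*

*Proof.* For $s=s_i^\delta$, the left side of (1) equals $\delta$ times the right side of (2). Sum over agents and take expectations. Then apply Lemma 3.6, which does not use independence. ∎

The hypothesis holds with $\epsilon_0=0$ in any Bayes–Nash equilibrium with correlated private values and no overbidding. The theorem also applies to the uniform distribution over the rounds of a finite log. There, $\epsilon_0$ bounds the agents' total average regret for not capping their shading, and $\Gamma$ is determined by the logged bids.

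## 5 Applications

We assume that ties are broken by a fixed order, which ranks each agent's earlier units first. Mixtures of competitive rules are competitive, so Theorem 3.1(1) and Theorem 4.3 also cover a random order.

**Single-item and matroid auctions.** Here $q=1$, and an agent wins exactly when she is not spanned by the agents ranked above her. This rule is competitive and welfare-maximizing, and its rank is that of the matroid. For a single item, Theorem 4.1 gives
$$\mathrm{Loss}=\tilde O\big(\hat\gamma+\epsilon+H/\sqrt N\big).$$
This covers first-price payments, hybrids of first and second prices, and learned payment rules. Ranking by nondecreasing virtual values, with reserves, preserves competitiveness and rank, so the bounds on $M(\delta)$ still hold.

**Generalized second-price and other position auctions.** There are $K$ slots with decreasing click rates, and agents are ranked by weighted bids. An agent's click probability rises with her own bid and falls with the others' bids. It is positive only if she is among the top $K$. So the rule is competitive and has rank $K$. If click rates are products of agent and slot factors, the rule maximizes a weighted welfare. This is ordinary welfare when the weights are the agent factors. The loss per slot then obeys the single-item bound above.

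**Discriminatory and uniform-price auctions.** The $K$ highest marginal bids win. Agent $i$ wins her $k$th unit exactly when at most $K-k$ competing bids outrank her $k$th bid. This rule has all three properties. If each unit costs between 0 and 1, then $H\le q$, and the loss per unit is $\tilde O(\hat\gamma+\epsilon+q^{3/2}/\sqrt N)$.

As an illustration, we recover a large-market guarantee of the kind proved by Feldman et al. [2016a] and Cole and Tao [2016]. Let the price be the highest losing bid. Let the supply be random in $\{q,\dots,K\}$, independent of the bids, with each value having probability at most $\pi$.

An agent's thresholds $c_1\le\dots\le c_q$ are consecutive order statistics of the competing bids, padded with zeros. Her payment exceeds her Vickrey payment by an amount in $[0,q(c_q-c_1)]$. The gaps between consecutive order statistics sum to at most 1, and each lies between $c_1$ and $c_q$ for fewer than $q$ values of the supply. Hence $\gamma(\mathcal B)\le q^2\pi$, and every conservative equilibrium loses at most $K\psi(q^2\pi)$.

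## 6 Lower bounds

### 6.1 The welfare bounds are tight

**Theorem 6.1.** *For every integer $K\ge1$ and all small $\gamma>0$, there is a competitive, welfare-maximizing mechanism of rank $K$ with a conservative equilibrium such that*
$$\gamma(\mathcal B)\le\gamma\qquad\text{and}\qquad\mathrm{Loss}\ge\Big(\frac12-o(1)\Big)K\gamma\ln^2\frac1\gamma\quad\text{as }\gamma\to0.$$
*There is another with $\sum_i\gamma_i(\mathcal B)\le K\gamma$ and $\mathrm{Loss}\ge K\gamma\ln(1/\gamma)$. In both, losers pay nothing and winners pay at most their bids.*

*Proof.* It suffices to treat $K=1$ and take $K$ independent copies with disjoint agents.

*The mechanism.* Fix an integer $L\ge1$. Let $z_i=i/L$ and $I_i=[z_{i-1},z_i)$. The agents are $0,1,\dots,L$. The highest bid wins, with priority order $1,\dots,L,0$. The winner pays the highest competing bid $c$, with one exception: if agent $i\ge1$ wins with report $r$ and $c\in I_i$, she pays $\min\{r,z_i\}$.

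*Types and bids.* Fix $a\in(0,1]$, and let $A_i=(1-a)^{L-i}$, with $A_L=1$. With probability $a$, agent $i\ge1$ has value $z_i$ and bids $z_{i-1}$. Otherwise her value and bid are zero. Agent 0 bids her value $v$, whose distribution is given by
$$\Pr[z_{i-1}\le v\le r]=\min\Big\{\frac1L,\frac{\gamma}{A_i(z_i-r)}\Big\}\qquad\text{for }r\in I_i.$$
Each interval $I_i$ has mass $1/L$.

*Incentives.* Agent 0 faces a second-price auction. For agent $i\ge1$, let $Q_i(r)$ be the probability that $c\in I_i$ and that she wins with report $r$. The event $c\in I_i$ occurs exactly when $v\in I_i$ and all agents $j>i$ have value zero. So for $r\in I_i$,
$$(z_i-r)Q_i(r)=\min\{A_i(z_i-r)/L,\ \gamma\}.\tag{6}$$

For an agent of value $z_i$, the expected utility from the event $c\in I_i$ equals (6) when $r\in I_i$ and is zero otherwise. It is therefore maximized at $r=z_{i-1}$. Outside this event she faces a second-price auction, in which the report $z_{i-1}$ is also optimal because $c\notin I_i$. Bidding zero is optimal with value zero. Hence the bids form a conservative equilibrium.

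Now consider an arbitrary type $s$. Outside the event $c\in I_i$, truthful reporting is optimal. On this event, truthful reporting contributes $(s-z_i)_+\Pr[c\in I_i]$. A report $r$ contributes $(s-\min\{r,z_i\})Q_i(r)$, which is larger by at most $(z_i-r)_+Q_i(r)\le\gamma$. Thus $\gamma(\mathcal B)\le\gamma$.

*Loss.* Suppose that agent $i$ has positive value, all agents $j>i$ have value zero, and $v\in(z_{i-1},z_i)$. Then agent 0 wins and $z_i-v$ is lost. These events are disjoint. If $A_i\ge L^2\gamma$, then
$$\mathbb E\big[(z_i-v)\mathbf 1\{v\in I_i\}\big]=\int_0^{1/L}\min\Big\{\frac1L,\frac\gamma{A_iy}\Big\}\,dy=\frac\gamma{A_i}\Big(1+\ln\frac{A_i}{L^2\gamma}\Big).$$
The atom at $z_{i-1}$ contributes $\gamma/A_i$ of this. Therefore
$$\mathrm{Loss}\ge a\gamma\sum_{i=1}^L\Big(\ln\frac{A_i}{L^2\gamma}\Big)_+.$$

Taking $L=a=1$ proves the second claim. For the first, let $\ell=\ln(1/\gamma)$, $a=1/\ell$, and $L=\lceil\ell^2\rceil$. Write $\ell'=\ell-2\ln L$ and $a'=-\ln(1-a)$. Since $La'\ge\ell'$,
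$$\mathrm{Loss}\ge a\gamma\sum_{j=0}^{L-1}(\ell'-ja')_+\ge\frac{a\gamma(\ell')^2}{2a'}=\Big(\frac12-o(1)\Big)\gamma\ell^2.\qquad∎$$

### 6.2 Overbidding and complementarities

Some restriction on overbidding is necessary. In a second-price auction, it is an equilibrium for an agent of value 0 to bid 1 and an agent of value 1 to bid 0. Then $\gamma(\mathcal B)=0$ and the loss is 1.

Now let $q=1$, and suppose the mechanism selects a set of maximum total bid from a nonempty downward-closed family. If the family is a matroid, Theorem 3.1 applies to the greedy rule. Otherwise, even exact knowledge of the bid distribution can leave efficiency undetermined.

**Theorem 6.2.** *Suppose the family is not a matroid, and use Vickrey–Clarke–Groves (VCG) payments. There are two deterministic type profiles with the same conservative equilibrium bids and $\gamma(\mathcal B)=0$. One has loss 0 and the other has loss at least 1.*

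*Proof.* There are feasible sets $I$ and $J$ with $|J|>|I|$ such that $I\cup\{j\}$ is infeasible for every $j\in J\setminus I$. Let $b$ be the indicator vector of $I$. If $t=b$, play is truthful and efficient.

Now let $t$ be the indicator vector of $I\cup J$. Only the agents in $J\setminus I$ misreport. Any one of them would leave the maximum total bid at $|I|$ by reporting truthfully, so her VCG utility would remain zero. Since truthful reporting is dominant, $b$ is an equilibrium. The selected set contains $I$, and hence no element of $J\setminus I$. Its welfare is $|I|\le|J|-1$. ∎

The example does not rely on indifference. Charging the agents in $J\setminus I$ a fee $\eta$ for any positive bid makes their zero bids strictly optimal and keeps $\gamma(\mathcal B)\le\eta$.

### 6.3 The approximation factor against true types

We finish with $\gamma(\mathcal D)$. Bids bound it from above in first-price and discriminatory auctions, but they do not determine it in general.

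**Proposition 6.3.**

1. *If the rule is competitive, $p_i(b)=b_i\cdot x_i(b)$, and $b\le t$, then $\gamma(\mathcal D)\le\gamma(\mathcal B)$.*
2. *In the two-unit uniform-price auction, there are two type distributions with the same conservative equilibrium bids, one with $\gamma(\mathcal D)=0$ and one with $\gamma(\mathcal D)\ge1$.*

*Proof.* In the first case truthful utility is zero, and type $s$ gains $\sum_k(s_k-r_k)X_{ik}(r_k)$ by reporting $r$. Replacing $r$ by $r\wedge s$ does not decrease this gain, whatever the opponents report. For $r\le s$, replacing the opponents' bids by their higher types does not increase it.

For the second case, take two agents and break ties in favor of agent 1. Let $t_1=b_1=(1,1)$ and $b_2=(0,0)$. Agent 1 wins both units for free and agent 2 cannot win, so this is an equilibrium for any $t_2$. If $t_2=(0,0)$, then neither agent can change the outcome against a truthful opponent, and $\gamma(\mathcal D)=0$. If $t_2=(1,0)$, then against a truthful opponent agent 1 gets utility 0 from reporting $(1,1)$ and utility 1 from reporting $(1,0)$. ∎

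Knowing $\gamma(\mathcal D)$ exactly would not give a guarantee like Theorem 3.1, even for the best conservative equilibrium.

**Proposition 6.4.** *For every $\eta\in(0,\frac1{10}]$, there is a single-item, highest-bid-wins auction with three independent agents and $\gamma(\mathcal D)\le\eta$ that has a conservative equilibrium, and in which every conservative equilibrium has loss at least $1/16$.*

*Proof.* Agent 1 has value 1 with probability $1/2$. Agent 2 has value $1/2$ with probability $1/4$. Otherwise their values are zero. Agent 3 has value $\eta$ and wins ties. The winner pays the highest competing bid $c$, with two exceptions:

- Agent 3 pays $\max\{c,\min\{b_3,\eta\}\}$.
- Agent 1 pays her own bid if $b_3<\eta<b_1$.

Against truthful opponents, agents 1 and 2 face a second-price auction, and agent 3 pays at most $\eta$ above the second price. So $\gamma(\mathcal D)\le\eta$.

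Consider any conservative equilibrium. Agent 3 gets positive utility from bidding 0 and none from bidding $\eta$, so $b_3<\eta$ almost surely. With value 1, agent 1 then gets at least $\frac34(1-\eta)>\frac12$ from bidding $\eta$, and at most $\frac12$ from any bid of at least $\frac12$. So $b_1<\frac12$ almost surely.

With value $\frac12$, agent 2 therefore faces a second price that is strictly below her value, and any best response wins almost surely. The loss is at least $\frac12\cdot\frac14\cdot\frac12$.

For existence, let agent 3 bid 0, let agent 2 bid truthfully, and let agent 1 bid $\min\{t_1,\eta\}$. With value 1, agent 1 gets $3/4$, which no other bid exceeds. Agent 3 wins for free when both other values are zero, and cannot profit otherwise. Agent 2 and the zero-value type of agent 1 are also best responding. ∎

## 7 Conclusion

For competitive auctions without overbidding, the approximation factor measured against manipulated bids bounds how far the outcome is from a nearly truthful one. For welfare-maximizing rules of rank $K$ with independent agents, we determined the worst-case welfare loss asymptotically, and we showed how to certify the bound from bids for any payment rule.

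Two questions remain. The first is which additional observations can certify efficiency when agents are complements, since Theorem 6.2 shows that bids alone do not always suffice. The second is whether polynomially many evaluations of an arbitrary multi-unit payment rule can achieve the nearly linear bound of Theorem 4.1.
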